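# N-OF-1 IDENTIFIABILITY: A DIRECT PROOF THAT PSEUDO-REGRET EQUALS INDIVIDUAL-LEVEL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An individual who tries several treatments usually has to choose among them before any long-term outcome is known. Anonymous (2026) scores such choices by their individual-level regret, and shows that this regret can be computed from a population regression when the intermediate response determines the latent type. We give a shorter proof under the same assumptions. We take the subjects' true means as a candidate for the regression, so that the desired equality holds by construction, and verify the candidate with one unconditional integral. The argument needs the definition of conditional expectation but none of its calculus, and it never conditions on a null event. We also show that a choice of version, implicit in the original proof, cannot be omitted from the statement.

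## 1 INTRODUCTION

Personalized treatment asks which option is best for one particular person. An N-of-1 experiment exposes that person to each option in turn. It records only short-term responses, however, whereas the decision concerns an outcome that may arrive years later. The missing outcomes have to be supplied by data on other people.

Classical surrogacy conditions justify such a transfer for population effects (Prentice, 1989). Anonymous (2026), henceforth *the source paper*, justifies it for a single subject. Its main result, Theorem 1, states that imputing outcomes from a population regression leaves the regret of every surrogate map unchanged. The original proof computes this regression almost surely, evaluates the result at the subject's data, and matches it with the subject's mean.

We reverse the direction of this argument. The subjects' means are defined at every point, so we start from them and check that they form a regression function. Guessing and then verifying a conditional expectation is a textbook method (Durrett, 2019, Section 4.1), and the use of invertibility is due to the source paper and its precursors. Appendix A.1 discusses this earlier work.

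Section 2 recalls the model. Section 3.1 states the theorem and the idea of the proof, and Section 3.2 explains its meaning at points of probability zero. The complete proof is in Appendix A.2.1.

## 2 SETTING

### 2.1 Data-generating process

Treatments lie in a separable metric space $\mathcal A$. Covariates, latent types and surrogates are Euclidean vectors, and all structural maps are jointly measurable. In the population study, with law $\mathbb P^{\rm obs}$,

$$A=\pi_0(X,\epsilon_A),\qquad S=g_0(A,X,U),\qquad Y=f_0(A,S,X,U,\epsilon_Y),$$

where the noise $\epsilon_Y$ is independent of $(A,X,U)$ and the type $U$ is unobserved. We call $W:=(A,X,S)$ the *record* of a participant. Let $D$ be the support of its law, so that $W\in D$ almost surely.

An N-of-1 subject $j$ has constant covariates $X^j$, a latent type $U^j$, and a finite set $\mathcal A^j$ of at least two treatments. The maps $g_0,f_0$ and the law of $\epsilon_Y$ are the same as in the population. For $a\in\mathcal A^j$, set

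$$S^j(a):=g_0(a,X^j,U^j),\qquad Y^j(a):=f_0(a,S^j(a),X^j,U^j,\epsilon_Y),\qquad \mu^j(a):=\mathbb E^j[Y^j(a)].$$

The outcomes $Y$ and $Y^j(a)$ are integrable throughout.

### 2.2 Treatment decisions via surrogate maps

A *surrogate map* is a measurable real function $f(s,x)$ for which each $f(S^j(a),X^j)$ is integrable. From a set $\mathcal B\subseteq\mathcal A^j$ it selects the treatments in

$$\pi_f(j;\mathcal B):=\operatorname*{argmax}_{a\in\mathcal B}\ \mathbb E^j[f(S^j(a),X^j)].$$

**Definition 1** (Individual-level regret; Anonymous, 2026)**.** *The regret of $f$ for subject $j$ is*

$$r^j(f):=\binom{|\mathcal A^j|}{2}^{-1}\sum_{\mathcal B\subseteq\mathcal A^j,\ |\mathcal B|=2}\Big(\max_{a\in\mathcal B}\mu^j(a)-\min_{a\in\pi_f(j;\mathcal B)}\mu^j(a)\Big).\tag{1}$$

## 3 IDENTIFICATION OF INDIVIDUAL-LEVEL REGRET

### 3.1 Pseudo-outcomes and pseudo-regret

Both assumptions below come from the source paper. The first places the subject's records within reach of the population study.

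**Assumption 1** (Support inclusion)**.** *For each $a\in\mathcal A^j$, the record $(a,X^j,S^j(a))$ belongs to $D$.*

By definition, a *version* of the regression $\mathbb E^{\rm obs}[Y\mid W=\cdot\,]$ is a measurable function $h\colon D\to\mathbb R$ such that $h(W)$ is integrable and

$$\mathbb E^{\rm obs}[Y\,\mathbf 1_C(W)]=\mathbb E^{\rm obs}[h(W)\,\mathbf 1_C(W)]\qquad\text{for all Borel }C\subseteq D.\tag{2}$$

The *pseudo-outcomes* are the values of the regression at the subject's records,

$$\tilde\mu^j(a):=h(a,X^j,S^j(a)).\tag{3}$$

The *pseudo-regret* $\tilde r^j(f)$ is (1) with $\tilde\mu^j$ in place of $\mu^j$.

**Assumption 2** (Invertibility and stability)**.** *Each $U^j$ is almost surely constant. There is a measurable map $g_0^{-1}$ on $D$ such that $g_0^{-1}(a,x,g_0(a,x,u))=u$ whenever $(a,x,g_0(a,x,u))\in D$.*

**Theorem 1** (Identifiability of individual-level regret; Anonymous, 2026)**.** *Under Assumption 2, the regression has a version $h$, common to all subjects, with the following property. For every subject $j$ satisfying Assumption 1 and every surrogate map $f$,*

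$$\mu^j(a)=\tilde\mu^j(a)\quad\text{for all }a\in\mathcal A^j,\qquad\text{and}\qquad r^j(f)=\tilde r^j(f).$$

The proof is in Appendix A.2.1. A record in $D$ can be produced by at most one latent type, so we may label it with the true mean outcome of that type. This labeling is correct for every subject by construction. It remains to check (2), which is a matter of integrating over the noise first.

### 3.2 Dependence on the version

The source paper does not name a version in its statement, but its proof selects one in its equation (31). Our $h$ agrees with that choice at every record in $D$ that a subject can produce. Theorem 1 therefore concerns exactly the same pseudo-outcomes, for the same subjects and treatments. Some such choice is necessary.

**Example 1** (A subject at a null record)**.** Let $X$ be constant, and let $A\sim\mathrm{Bernoulli}(1/2)$ and $U\sim\mathrm{Unif}[0,1]$ be independent. For $c\ge0$, put

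$$S=A+U,\qquad Y=c\,\mathbf 1\{A=0,\ U=1/2\}.$$

A subject with $U^j=1/2$ and $\mathcal A^j=\{0,1\}$ satisfies both assumptions. The map $f(s,x)=s$ selects treatment $1$ and has regret $c$. Yet $Y=0$ almost surely in the population, so neither the observed population law nor the subject's records depend on $c$. For $c>0$, the conclusion of Theorem 1 fails for the version that is identically zero.

In the following cases the choice makes no difference.

**Corollary 1** (Other versions)**.** *In the setting of Theorem 1, let $h'$ be any version. There is a Borel set $N\subseteq D$ with $\mathbb P^{\rm obs}(W\in N)=0$ such that $h'(v)=\mu^j(a)$ for every subject record $v=(a,X^j,S^j(a))\in D\setminus N$. The set $N$ contains no atom of $W$ and no point at which $h$ and $h'$ are both continuous.*

We prove this in Appendix A.2.2. Neither the example nor the corollary is used in the proof of Theorem 1.

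## 4 DISCUSSION

Identifiability of individual-level regret reduces to one pointwise identity and one application of Fubini's theorem. The original proof is already short, and ours rests on the same two facts: the record determines the type, and the outcome noise is independent. The gain is in the steps and tools required. The type is recovered once instead of twice, no conditional expectation is manipulated, and no almost-sure identity is evaluated at a point. The proof also constructs the regression, so it does not need the general existence theorem for conditional expectations. Example 1 shows that estimating the regret of a prescribed subject with continuous responses requires regularity beyond Assumptions 1 and 2.

## A APPENDIX

### A.1 Related work

**Earlier proofs.** We know of two arguments for the theorem, both in the source paper. The first (its Appendix A.10.1) writes the subject's mean as an integral over the noise, as we do. It then takes four steps:

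1. It inverts $g_0$ almost surely in the population.
2. It substitutes the inverse into a conditional expectation and integrates out the noise conditionally.
3. It evaluates the resulting almost-sure identity at the subject's record.
4. It inverts $g_0$ again, for the subject, and matches the two expressions.

In our proof, identity (4) replaces steps 1 and 4. Step 3, which is valid only as a choice of version, disappears because (4) holds pointwise. Step 2 invokes the rule for conditioning on one of two independent arguments, which is itself derived from Fubini's theorem (Durrett, 2019, Example 4.1.7). We borrow the verification that proves this rule and apply it directly to the subjects' means, so the rule is not needed.

The second argument appears within the proof of the source paper's Theorem 3. It conditions on the event $\{A=a,X=x,S=s\}$ and observes that the type is constant there. This is complete when the event has positive probability. For continuous surrogates the event is null, and one must still show that the proposed conditional laws form a version. Our proof covers both cases at once.

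**Recovery of latent variables.** Inverting a structural equation to control for a latent variable is the control-function idea (see Imbens & Newey, 2009). It also underlies counterfactual identification in bijective causal models (Nasr-Esfahany et al., 2023). For long-term outcomes, Athey et al. (2020) build a control function from a short-term outcome. Park & Sasaki (2024) relate the identifying assumption of that work to invertibility, and Kawato (2026, Example 2.1) derives it from a one-to-one short-term response.

**Null records.** It is well known that a regression is determined only almost everywhere and that continuity fixes it on the support. Yao et al. (2026) draw this distinction for counterfactual prediction. Section 3.2 applies it to the present model.

### A.2 Deferred proofs

The only external result we use is Fubini's theorem (Durrett, 2019, Theorem 1.7.2), in the following form. Let $Z$ and $\epsilon$ be independent and let $\varphi$ be a jointly measurable real function. Put $\bar\varphi(z):=\mathbb E[\varphi(z,\epsilon)]$, with value $0$ where $\varphi(z,\epsilon)$ is not integrable. Then $\bar\varphi$ is measurable. If $\varphi(Z,\epsilon)$ is integrable, then so is $\bar\varphi(Z)$, and their expectations agree.

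#### A.2.1 Proof of Theorem 1

For $z=(a,x,u)$, denote the record, the outcome and the mean outcome by

$$w(z):=(a,x,g_0(z)),\qquad y(z,e):=f_0(a,g_0(z),x,u,e),\qquad \mu(z):=\bar y(z).$$

Define $h(a,x,s):=\mu\big(a,x,g_0^{-1}(a,x,s)\big)$ on $D$. By Assumption 2, $h$ is measurable and

$$h(w(z))=\mu(z)\qquad\text{whenever }w(z)\in D.\tag{4}$$

In the population, $Z:=(A,X,U)$ is independent of $\epsilon_Y$, and $W=w(Z)\in D$ almost surely. For Borel $C\subseteq D$, Fubini's theorem applied to $y(z,e)\mathbf 1_C(w(z))$, followed by (4), gives

$$\mathbb E^{\rm obs}[Y\,\mathbf 1_C(W)]=\mathbb E^{\rm obs}[\mu(Z)\,\mathbf 1_C(W)]=\mathbb E^{\rm obs}[h(W)\,\mathbf 1_C(W)],$$

with all three integrands integrable. Thus $h$ is a version of the regression.

Since $X^j$ and $U^j$ are constant, Assumption 1 lets us take $z=(a,X^j,U^j)$ in (4), which then reads $\tilde\mu^j(a)=\mu^j(a)$. The two regrets are the same expression (1) in these numbers, so they are equal. $\square$

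#### A.2.2 Proof of Corollary 1

Let $N:=\{v\in D: h(v)\neq h'(v)\}$. Subtracting (2) for $h'$ from (2) for $h$, first with $C=\{h>h'\}$ and then with $C=\{h<h'\}$, shows that $N$ is null. In particular, it contains no atom. Outside $N$, the claimed equality is Theorem 1.

If both functions were continuous at some $v\in N$, then $N$ would contain $D\cap O$ for an open set $O\ni v$. This set has positive probability because $v$ lies in the support, a contradiction. $\square$
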